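# A Ratchet Made of Neutrality: One Individual Versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much a redundant encoding can help an elitist evolutionary algorithm on a plateau. The encoding may declare genotypes lethal, but it may not depend on the instance. With one randomly initialized parent and a constant number of fitness values, no encoding beats blind sampling by more than a polynomial. With two individuals, neutral and lethal mutations alone can drive a directed computation. Suppose that a procedure finds an improvement of any non-optimal point, with probability at least 1/2, using polynomially many coin tosses and comparisons with that point. We construct an encoding under which the (μ+1) EA finds each improvement in expected polynomial time, for all population sizes from 2 up to a given polynomial. On classes of functions with values 0, 1, 2 and maximum 2, a suitably encoded (2+1) EA is therefore polynomially equivalent to the best black-box algorithm, whereas the (1+λ) EA can need exponential time under every encoding. We also obtain a graph-independent encoding with which the (2+1) EA finds maximum matchings in expected polynomial time. The encodings are artificial and the polynomials have large degree.

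## I. INTRODUCTION

A redundant encoding lets a population change its genotypes without changing its fitness. Whether such neutral moves help to find rare solutions has long been disputed, and experiments have been reported for both answers [2, 9, 18].

Doerr, Gnewuch, Hebbinghaus, and Neumann [3] started the runtime analysis of this question. They added a layer of constant fitness to the search space of the (1+1) EA. The layer gives no significant advantage on ONEMAX or on trap functions. It does help on a function whose nearly optimal points form a polynomial fraction of the search space. They also asked for a provable benefit on a combinatorial problem.

Their work leaves open whether the polynomial fraction is essential. Is neutral evolution only a way of sampling at random, or can it search? We study this for arbitrary encodings and show that the answer changes between population sizes one and two.

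With one randomly initialized parent and a constant number of fitness values, the polynomial fraction is necessary for every encoding (Theorem 1). Polynomially many offspring per generation do not change this.

Our main result (Theorem 5) says that two individuals are not limited in this way. Take any procedure that improves a non-optimal point with probability at least 1/2 by comparing other points with it. Its memory is unrestricted. There is an encoding, with lethal genotypes, under which the ordinary (μ+1) EA with μ ≥ 2 achieves each improvement with polynomial overhead. The encoding depends on the procedure but not on the fitness function. While the procedure is being carried out, all individuals have the same fitness.

The mechanism is a ratchet. Genotypes of equal fitness can have different probabilities of producing lethal offspring. We arrange these probabilities periodically along a neutral path so that the population is slightly more likely to move forwards than backwards. The genotypes are no more robust after a period than before it. Hence the effect never saturates, and it can lead the population into an exponentially small set.

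Several lines of earlier work are related. Van Nimwegen, Crutchfield, and Huynen [12] showed that large populations on a neutral network concentrate on robust genotypes, while populations with rare mutations perform an unbiased walk. For rare mutations, standard models remain reversible under selection [14]. Population processes are known to be irreversible in general [10], but we know of no earlier use of this fact for search. Exponential gaps between parent population sizes have been proved for constructed functions with many fitness values [16, 17]. Meyerson, Qiu, and Miikkulainen [15] showed that suitable encodings and parents let one mutation approximate any distribution of phenotypes, and they proved speed-ups on particular problems. Like them, we set mutation rates by taking parities of blocks. Feldman [7] simulated learning algorithms by evolution with specially designed mutation operators. The ideas of a stochastic ratchet and of computing by a weakly biased random walk come from physics [1, 13]. What is new here is that the bias arises from symmetric mutation among individuals of equal fitness.

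Section II defines the algorithms and the model. Section III treats one parent. Section IV analyzes the ratchet, and Section V uses it to prove the main theorem. Section VI gives the applications, and Section VII concludes.

## II. ALGORITHMS AND ENCODINGS

We maximize functions $f:\{0,1\}^n\to\mathbb R$. An *encoding* of length $m$ is a map $g:\{0,1\}^m\to\{0,1\}^n\cup\{\bot\}$ from genotypes to phenotypes. The fitness of a genotype $z$ is

$$f^*(z):=\begin{cases}f(g(z)) & :\ g(z)\ne\bot\\ f_{layer} & :\ g(z)=\bot.\end{cases}$$

The model of [3] is the case $m=n+1$ in which the last bit selects $\bot$. We take $f_{layer}<\min f$, so the layer consists of lethal genotypes. When we consider a class of functions, one encoding has to serve the whole class.

**Algorithm 1: (μ+1) EA**

1. Fill $\mu$ slots with independent, uniformly random genotypes.
2. Repeat:
   - Choose a parent uniformly from the population and create $z'$ by flipping each of its bits with probability $1/m$.
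   - If $z'$ is at least as fit as the worst individual, let it replace an individual chosen uniformly among the worst.

For $\mu=1$ this is the (1+1) EA. The (1+λ) EA also starts from one uniformly random genotype. In each generation it creates $\lambda$ offspring independently and picks a best one uniformly. This offspring replaces the parent if it is at least as fit. The *optimization time* is the number of iterations until the population contains a genotype whose phenotype maximizes $f$.

A *$T$-step escape procedure* receives a point $x\in\{0,1\}^n$ and performs at most $T$ actions. Each action is determined by $x$ and the earlier outcomes. It is either a fair coin toss or a query of a point $y$, which reveals whether $f(y)\ge f(x)$. The procedure *works for $f$* if, for every non-optimal $x$, it queries some $y$ with $f(y)>f(x)$ with probability at least $1/2$.

We use additive drift in the following form. If a nonnegative process starts at $X_0$ and decreases in expectation by at least $\delta$ per step until it is stopped, then the expected stopping time is at most $X_0/\delta$. All constants hidden in asymptotic notation and in "poly" are absolute.

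## III. ONE PARENT

Lemma 2 of [3] uses the fact that neutral steps preserve the uniform distribution. The next theorem extends this idea to all landscapes.

**Theorem 1:** Let $F:\{0,1\}^m\to\mathbb R$ take at most $L$ values smaller than $v$, and let $A=\{z:F(z)\ge v\}$. The randomly initialized (1+λ) EA on $F$ reaches $A$ within $t$ generations with probability at most $(1+\lambda^2t)^L\,|A|\,2^{-m}$.

*Proof:* Let $p(z,z')$ be the mutation probabilities, which are symmetric. Write the transition matrix as $S+R$, where $R$ contains the strict improvements. Let $\mathbf 1$ be the all-ones row vector. Since $R(z,z')\le\lambda p(z,z')$, we have $\mathbf 1R\le\lambda\mathbf 1$.

Let $\tilde S$ be the transition matrix of the algorithm that ignores all offspring whose fitness differs from the parent's. Then $S\le\tilde S$ entrywise. Let $\rho(z)$ be the probability that an offspring of $z$ has the same fitness as $z$. For distinct $z,z'$ of equal fitness,

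$$\tilde S(z,z')=\chi(z)p(z,z'),\qquad \chi(z)=\frac{1-(1-\rho(z))^\lambda}{\rho(z)}\in[1,\lambda].$$

By detailed balance, the vector $1/\chi$ is invariant under $\tilde S$. Hence $\mathbf 1S^j\le(\lambda/\chi)\tilde S^j=\lambda/\chi\le\lambda\mathbf 1$ for all $j$.

The set $A$ is entered by the $k$th strict improvement for some $k\le L$, where $k=0$ stands for the initialization. Fix the times of these improvements. The probability of making them at these times and arriving at a given point is an entry of a vector $2^{-m}\mathbf 1S^{j_1}R\cdots S^{j_k}R$, so it is at most $\lambda^{2k}2^{-m}$. Finally, $\sum_{k\le L}\binom tk\lambda^{2k}\le(1+\lambda^2t)^L$. ∎

As an example, we hide a needle $u\in\{0,1\}^n$ in the plateau of its subsets. With $\le$ taken bitwise, let

$$\mathrm{SUBSET}_u(x):=\begin{cases}2&:\ x=u\\1&:\ x\le u,\ x\ne u\\0&:\ \text{otherwise.}\end{cases}$$

**Corollary 2:** For every encoding, of any length, and for uniformly random $u$, the (1+λ) EA optimizes $\mathrm{SUBSET}_u$ within $t$ generations with probability at most $(1+\lambda^2t)^3\,2^{-n}$. In particular, success probability $1/2$ requires $\lambda t=2^{\Omega(n)}$ offspring.

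*Proof:* Apply Theorem 1 with $v=2$ and $L=3$. The sets $A=g^{-1}(u)$ are disjoint, so their average size is at most $2^{m-n}$. ∎

## IV. THE RATCHET

We now study a Moran process that will describe the (μ+1) EA on our plateaus. Let $M$ be an integer exceeding a sufficiently large constant, and let

$$2\le\mu\le M,\qquad q=\Theta(1/M),\quad q\le\frac1{4M},\qquad 0<s=\Theta(M^{-8}).\tag{1}$$

Put $r:=1+s-q$ and

$$W(0,0)=r,\qquad W(1,1)=1-s-q,\qquad W(0,1)=W(1,0)=q.$$

Fix $\nu$ with $1/2\le\nu\le 1/(1+s)$.

Each of the $\mu$ individuals belongs to a *family* and has a *type* $b\in\{0,1\}$. A family is either *wide* or *narrow*, and members of narrow families have type 0.

In one step, a parent and a slot are chosen independently and uniformly. If the parent has type $b$, then with probability $\nu W(b,b')$ the slot is overwritten by an individual of the parent's family with type $b'$. This is omitted if the family is narrow and $b'=1$. With the remaining probability nothing happens.

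The total weight of an individual's offspring, its *fertility*, is thus $1+s$ or $1-s$ in a wide family and $r$ in a narrow one. We write the expected one-step change of a function $H$ of the population as $(\nu/\mu^2)\mathcal LH$.

**Lemma 3:**

(a) The expected number of steps until only one family is left is at most $4\mu^3$.

(b) If the population consists of one wide family, the vector of types has a unique stationary distribution $\pi$. After $t$ steps its total variation distance from $\pi$ is at most $\mu(1-q/(2\mu))^t$.

*Proof:* (a) Let the families have sizes $k_i$ and mean fertilities $r_i$. These fertilities are at least $3/4$ and differ by at most $q$. While two or more families are present,

$$\mathcal L\sum_ik_i^2=\sum_{i<j}2k_ik_j\big(r_i+r_j+(r_i-r_j)(k_i-k_j)\big)\ge\sum_{i<j}k_ik_j\ge\mu-1.$$

So $\mu^2-\sum_i k_i^2$ decreases in expectation by at least $1/(4\mu)$ per step.

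(b) Run two copies with the same choices of parent and slot. If the parent has the same type in both copies, use the same outcome. Otherwise, for each $b'$, let both copies write $b'$ with probability $\nu q$. Couple the remaining writes so that they occur within an event of probability $\nu(1+s-2q)$. The number $h$ of slots in which the copies differ then satisfies

$$\mathcal Lh\le h(\mu-h)(1+s-2q)-h\big((\mu-h)(1-s)+2qh\big)\le-q\mu h.$$

The claim follows from the coupling inequality. ∎

We next compare the invasion of a narrow family by a wide one with the opposite invasion.

- Let $\alpha_b$ be the probability that the family of one wide individual of type $b$ takes over from $\mu-1$ members of a narrow family.
- Draw a wide population from $\pi$, choose a parent and a slot independently and uniformly, and put a narrow individual into the slot. Let $\beta_b$ be the probability that the parent had type $b$ and the narrow family takes over.

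Put

$$\hat\alpha=\frac{\alpha_0-\alpha_1}{\alpha_0+\alpha_1},\qquad\hat\beta=\frac{\beta_0-\beta_1}{\beta_0+\beta_1}.$$

If the two invasions were time reversals of each other, these numbers would be equal. They are not, and the sign of the difference is the same for all $\mu\ge2$.

**Lemma 4:** Under (1), all $\alpha_b$ and $\beta_b$ are $\Omega(1/M)$, and $\hat\beta-\hat\alpha$ is positive and of order $\Omega(M^{-10})$.

*Proof:* Put $\eta=2q$, $\gamma=1-\eta$, $\sigma=1/r-1$, and $Z=1+\eta(\mu-1)$. Then $q/2\le\sigma\le1/\mu$, $1\le Z\le3/2$, and $3/4\le r^\mu<1$.

*An auxiliary chain.* Consider the continuous-time chain on $\{1,\dots,\mu-1\}$ that moves up, moves down, and is killed at the rates

$$\rho_k^+=(k+\gamma)(\mu-k-1),\qquad\rho_k^-=\frac{(k-1)(\mu-k+1)}r,$$
$$\kappa_k=Z+1+\sigma\big(\mu+1-(1+\gamma)k\big).$$

Let $w_k$ be its expected lifetime when started at $k$. The killing rate lies in $[1,4]$ and decreases with $k$. Two copies of a birth-and-death chain can be coupled so that they keep their order. Therefore

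$$1/4\le w_1\le\dots\le w_{\mu-1}\le1.\tag2$$

The three rates add up to $((1+r)k(\mu-k)+\eta k)/r$. Conditioning on the first event gives

$$\frac{(1+r)k(\mu-k)+\eta k}{r}\,w_k=1+\rho_k^+w_{k+1}+\rho_k^-w_{k-1},\tag3$$

where $\rho_1^-=\rho^+_{\mu-1}=0$. We sum (3) over $k$, using $\rho^+_{k-1}=(k-\eta)(\mu-k)$ and $\rho^-_{k+1}=k(\mu-k)/r$. This yields

$$\mu-1=\eta\sum_{k=1}^{\mu-1}(\mu+\sigma k)w_k+(\mu-1)\Big(\gamma w_1+\frac{w_{\mu-1}}r\Big).\tag4$$

*Takeover probabilities.* Let one wide family with $k$ members compete with one narrow family. Give wide individuals of types 0 and 1 the signs $+1$ and $-1$, and let $D$ be the sum of their signs. The wide offspring have total weight $k+sD$ and total signed weight $\gamma D+sk$. Define

$$G_k=\sum_{i=0}^{k-1}r^i,\qquad U_k=(\mu-k)r^{k-1}w_k,\qquad U_0=U_\mu=0.$$

For $0<k<\mu$ we have $\mathcal LG=sD(\mu-k)r^k$. To compute $\mathcal L(DU)$, we add the contributions of wide offspring in narrow slots, wide offspring in wide slots, and narrow offspring in wide slots:

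$$\begin{aligned}\mathcal L(DU)={}&D(\mu-k)\big((k+\gamma)U_{k+1}-kU_k\big)-D\eta kU_k\\&+Dr(\mu-k)\big((k-1)U_{k-1}-kU_k\big)+O(s\mu^4).\end{aligned}$$

By (3) this equals $-D(\mu-k)r^k+O(s\mu^4)$. Hence $H:=G_k+sDU_k$ satisfies $\mathcal LH=O(s^2\mu^4)$. Moreover, $H=0$ for $k=0$ and $H=G_\mu$ for $k=\mu$. By optional stopping and Lemma 3(a), the probability $h(k,D)$ that the wide family takes over satisfies

$$G_\mu\,h(k,D)=G_k+sDU_k+O(s^2M^5).\tag5$$

Taking $k=1$ and $D=\pm1$, and using $G_\mu\le\mu$, we get $\alpha_b=\Omega(1/M)$ and

$$\hat\alpha=s(\mu-1)w_1+O(s^2M^5).\tag6$$

*The stationary population.* For $k=\mu$ we have the exact identities

$$\mathcal LD=-\eta\mu D+s(\mu^2-D^2),\qquad\mathcal L(D^2)=2\mu^2-2ZD^2+2sD(\mu^2-D^2).$$

Both have mean zero under $\pi$. Therefore

$$E_\pi D^2=\frac{\mu^2}Z+O(sM^3),\qquad E_\pi D=\frac{s\mu(\mu-1)}Z+O(s^2M^3).\tag7$$

In the experiment defining $\beta_b$, let $D'$ be the sum of signs after the narrow individual has been inserted. Given $D$, the sign of the parent and $D'$ are independent, with means $D/\mu$ and $D(\mu-1)/\mu$. By (5), the narrow family takes over with probability

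$$\frac{r^{\mu-1}}{G_\mu}\Big(1-\frac{sD'w_{\mu-1}}r+O(s^2M^5)\Big).$$

The mean of this probability is $\beta_0+\beta_1$. The mean of its product with the sign of the parent is $\beta_0-\beta_1$. With (7) we obtain $\beta_b=\Omega(1/M)$ and

$$\hat\beta=\frac{s(\mu-1)}Z\Big(1-\frac{w_{\mu-1}}r\Big)+O(s^2M^5).\tag8$$

*Comparison.* Subtract (6) from (8), and use (4) and $Z-\gamma=\eta\mu$. This gives

$$\hat\beta-\hat\alpha=\frac{s\eta}Z\sum_{k=1}^{\mu-1}\big(\mu(w_k-w_1)+\sigma kw_k\big)+O(s^2M^5).$$

By (2) all summands are positive, and the main term is at least $sq^2/6=\Theta(M^{-10})$. The error is $O(M^{-11})$. ∎

## V. NEUTRALITY HELPS A POPULATION

**Theorem 5:** For every $T$-step escape procedure on $\{0,1\}^n$ and every integer $M\ge2$, there is an encoding $g$ of length $\mathrm{poly}(n,T,M)$ with the following property. Let $f$ be any function with at most $L$ values for which the procedure works, let $f_{layer}<\min f$, and let $2\le\mu\le M$. Then the expected optimization time of the (μ+1) EA on $f^*$ is at most $L\cdot\mathrm{poly}(n,T,M)$, from every initial population. If the actions of the procedure are computable in polynomial time, then so is $g$.

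We may enlarge $M$ so that Section IV applies. We first construct $g$. Then we analyze an idealized random walk (Lemma 6) and show that the population follows it (Lemma 7).

**The procedure.** We bring the procedure into a form with only one kind of action. In round $j=1,\dots,\ell$ it names a point $y_j=y_j(x,a_1,\dots,a_{j-1})$ and receives an *answer* $a_j$. The answer is 0 if $f(y_j)<f(x)$ and is a fair coin otherwise.

A coin toss is imitated by naming $x$. A query is imitated by naming its point $\lceil\log_2(4T)\rceil$ times and reading "yes" if some answer is 1. All queries are then read correctly with probability at least $3/4$. So with $\ell=T\lceil\log_2(4T)\rceil$, every non-optimal $x$ satisfies

$$\mathrm{Prob}\big(\exists j:\ f(y_j)>f(x)\text{ and }a_j=1\big)\ge1/4.\tag9$$

**The tape.** The tape $\tau$ is a cyclic string of $N=2(n+\ell)$ bits, divided into two blocks. A block consists of $n$ *header cells*, holding a point $x$, followed by $\ell$ *answer cells*. Its *result after $j$ answers* is the last point $y_i(x,a_1,\dots,a_{i-1})$ with $i\le j$ and $a_i=1$, or $x$ if there is none. For a cell $i$ we define $\varphi(i,\tau)$ as follows.

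- If $i$ is the $j$th answer cell of a block, $\varphi(i,\tau)$ is the result of this block after $j$ answers.
- If $i$ is the $j$th header cell of a block, let $x'$ be the result of the other block after $\ell$ answers. Then $\varphi(i,\tau)=x'$ if the first $j$ header cells agree with $x'$, and $\varphi(i,\tau)=\bot$ otherwise.

Two properties follow directly.

(T1) The value $\varphi(i,\tau)$ does not depend on $\tau_{i+1}$.

(T2) If $\varphi(i,\tau)\ne\bot$, then some value of $\tau_{i+1}$ gives $\varphi(i+1,\tau)=\varphi(i,\tau)$.

**The clock.** Let $K$ be an integer to be fixed in Lemma 6. There are $\Lambda=2KN$ *positions* $p$, taken modulo $\Lambda$. Position $p$ belongs to the cell $i(p)=\lfloor p/(2K)\rfloor$. *Edge* $p$ joins $p$ and $p+1$. If these positions belong to different cells, it is a *writing edge* for the cell $i(p+1)$.

Choose distinct elements $\xi_0=0,\xi_1,\dots,\xi_{\Lambda-1}$ of a field of characteristic 2 with fewer than $2\Lambda$ elements. Label position $p$ by $c(p)=(\xi_p,\xi_p^3)$. For $p\ne p'$, the sum $c(p)+c(p')$ determines $\xi_p+\xi_{p'}$ and $\xi_p\xi_{p'}$, and hence the pair $\{p,p'\}$. Consequently, adding $c(p)+c(p+1)$ to a label $c(p')$ gives another label only if $p'\in\{p,p+1\}$.

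**The encoding.** A genotype determines a clock value $c$, a tape $\tau$, a type bit $b$, and two *guard bits* $j_0,j_1$. These registers start at zero, and every 1-bit of the genotype adds a fixed vector to them over $\mathbb F_2$. The length $m$ is a multiple of $20M^8$, to be fixed in Lemma 7. There are three kinds of bits.

- *Slow bits.* There is one for each edge $p$ and each $(e,e_0,e_1)\in\{0,1\}^3$. It adds $c(p)+c(p+1)$ to $c$ and $(e_0,e_1)$ to $(j_0,j_1)$. It flips $b$ if $p$ is even. It flips $\tau_{i(p+1)}$ if the edge is a writing edge and $e=1$.
- *Fast bits.* For each $(e_0,e_1)\in\{0,1\}^2$, there are $m/(20M)$ bits that flip $b$ and add $(e_0,e_1)$ to $(j_0,j_1)$. Another $m/M^8$ bits flip only $j_1$.
- All remaining bits have no effect.

We set $g(z)=\varphi(i(p),\tau)$ if all of the following hold:

- $c=c(p)$ for some position $p$;
- $j_b=0$;
- $p$ is odd or $b=0$.

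Otherwise $g(z)=\bot$.

The fast bits produce the process of Section IV. To see this, put $\omega=(1-2/m)^{m/(20M)}$ and $\omega_1=(1-2/m)^{m/M^8}$. Let $\delta b,\delta j_0,\delta j_1$ be the changes caused by the fast bits in one mutation. Then $E(-1)^{\delta b}=\omega^4$ and

$$E(-1)^{\delta j_0}=E(-1)^{\delta b+\delta j_0}=\omega^2,\qquad E(-1)^{\delta j_1}=E(-1)^{\delta b+\delta j_1}=\omega^2\omega_1.$$

Consider a parent with type $b$ and $j_b=0$, and suppose that no slow bit flips. Whatever the parent's other guard bit is, the offspring has type $b'$ and $j_{b'}=0$ with probability

$$\begin{cases}(1+\omega^4+2\omega^2)/4&:\ b=b'=0\\(1+\omega^4+2\omega^2\omega_1)/4&:\ b=b'=1\\(1-\omega^4)/4&:\ b\ne b'.\end{cases}$$

These probabilities equal $\nu W(b,b')$ for

$$\nu=\frac{2+\omega^2(1+\omega_1)}4,\qquad q=\frac{1-\omega^4}{4\nu},\qquad s=\frac{\omega^2(1-\omega_1)}{4\nu}.$$

The conditions (1) hold with constants independent of $m$. A family is a pair $(p,\tau)$. It is wide for odd $p$ and narrow for even $p$.

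**The walk.** Put $\zeta=\omega^4$, $\bar\alpha=(\alpha_0+\alpha_1)/8$, and $\bar\beta=(\beta_0+\beta_1)/8$. Define

$$\begin{aligned}P(p)&=\bar\alpha(1-\zeta\hat\alpha),&Q(p)&=\bar\alpha(1+\zeta\hat\alpha)&&\text{for even }p,\\P(p)&=\bar\beta(1+\zeta\hat\beta),&Q(p)&=\bar\beta(1-\zeta\hat\beta)&&\text{for odd }p.\end{aligned}\tag{10}$$

By Lemma 4 these numbers are $\Omega(1/M)$. Moreover, for some $\Delta=\Theta(M^{-10})$ that does not depend on $\mu$, $K$, or $m$,

$$\frac{P(p)P(p+1)}{Q(p)Q(p+1)}\ge1+\frac{\zeta(\hat\beta-\hat\alpha)}2\ge1+\Delta.\tag{11}$$

Fix a non-maximal value $v$ of $f$. A pair $(p,\tau)$ is *admissible* if $\varphi(i(p),\tau)$ is a point of fitness at least $v$. It is *improving* if this fitness exceeds $v$.

The *walk* is the following Markov chain on admissible pairs. It proposes $p+1$ with probability $P(p)$, proposes $p-1$ with probability $Q(p)$, and otherwise stays. A proposal across a writing edge, in either direction, also replaces the content of that edge's cell by a fair coin. The proposal is accepted if the new pair is admissible. In the analysis we count positions and cells in $\mathbb Z$ and read them modulo $\Lambda$ and $N$.

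**Lemma 6:** There are $K,J=\mathrm{poly}(N,M)$, depending only on $N$ and $M$, such that from every admissible pair the walk visits an improving pair within $J$ steps with probability at least $1/5$.

*Proof:* Let $\tilde P(p)=P(p)/2$ if edge $p$ is a writing edge, and $\tilde P(p)=P(p)$ otherwise. By (T2), the walk moves forwards with probability at least $\tilde P(p)$. It moves backwards with probability at most $Q(p)$. Define

$$\theta(p)=\sum_{d\ge0}\frac1{\tilde P(p-d)}\prod_{k=p-d+1}^{p}\frac{Q(k)}{\tilde P(k)}.$$

Suppose that $(1+\Delta)^K\ge4$. Among $d$ consecutive edges, at most $d/(2K)+1$ are writing edges. By (11), the product is therefore at most $O(M)(1+\Delta)^{-d/4}$. Hence $1\le\theta(p)\le B$ for an integer $B=\Theta(M^{12})$ that does not depend on $K$. We take $B\ge3/\Delta$ and set

$$K=B^3N,\qquad J=100B\Lambda.$$

Then $(1+\Delta)^K\ge4$ does hold.

Call $2Ki+K$ the *middle* of cell $i$. We modify the walk as follows. Once it has reached the middle of a cell $i$ after the starting cell, it may no longer move from cell $i$ to cell $i-1$. The original and the modified walk agree until the position falls $K$ below an earlier position. The above bounds on forward and backward probabilities also hold for the modified walk, which we now analyze.

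Define a potential by $\Phi(p+1)-\Phi(p)=\theta(p)$. Since $\tilde P(p)\theta(p)-Q(p)\theta(p-1)=1$, the potential grows in expectation by at least 1 per step. By additive drift, the walk advances by $\Lambda$ positions in expected time at most $B\Lambda$. So it does this within $J$ steps with probability at least $99/100$.

One step changes $\Phi$ by at most $B$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ shows that $\exp(-\Phi/B^2)$ is a supermartingale. From any given time on, the probability of ever losing $K$ positions is thus at most $e^{-K/B^2}$. The two walks therefore differ within $J$ steps with probability at most

$$Je^{-K/B^2}=200B^4N^2e^{-BN}\le1/100.$$

Consider the first block that lies entirely after the starting cell. The middle of its last cell is at most $\Lambda$ positions ahead of the start. When the middle of its last header cell is reached, admissibility implies that the header holds a point $x$ with $f(x)\ge v$. The header then stays fixed while the block is traversed. If $f(x)>v$, the current pair is improving. So let $f(x)=v$.

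Let $a_j$ be the content of the $j$th answer cell when its middle is first reached. Since the middle of the preceding cell was first reached, no other cell has changed. Afterwards, $a_j$ stays fixed for the rest of the block. The content 0 is admissible, and the content 1 is admissible exactly if $f(y_j)\ge v$.

If $f(y_j)<v$, then $a_j=0$. Otherwise, by (T1), no proposal in this period is rejected as inadmissible. The positions in this period are then independent of the coins written, so $a_j$ is a fair coin given the past.

Thus the answers have the distribution assumed in (9). If $f(y_j)>v$ and $a_j=1$, the walk has visited an improving pair. The success probability is at least $1/4-2/100>1/5$. ∎

**Lemma 7:** There is a length $m=\mathrm{poly}(N,M)$, depending only on $N$ and $M$, for which the following holds. If all individuals have fitness $v$, the (μ+1) EA creates a fitter genotype within $\mathrm{poly}(N,M)$ steps with probability at least $1/8$.

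*Proof:* Until a fitter genotype is created, the run coincides with a run on $\min(f^*,v)$. We consider the latter run. In it, an offspring with $f^*\ge v$ overwrites a uniformly chosen slot, and any other offspring is discarded. Call a step *slow* if it flips a slow bit. All other steps are steps of the process of Section IV.

Put $J'=50J\Lambda$ and $\delta=1/(100(J'+1))$. Call a population *settled* if it consists of one family and, if this family is wide, its types are drawn afresh from $\pi$. By Lemma 3 there is $t_0=O(M^3/\delta)$, independent of $m$, with the following property. After $t_0$ or more steps that are not slow, the families and types are within total variation distance $\delta$ of a settled population whose family is chosen according to the takeover probabilities.

A step is slow with probability between $1/m$ and $8\Lambda/m$, independently of the past. A slow step flips more than one slow bit with probability at most $8\Lambda/m$. Let $m$ be the least multiple of $20M^8$ with

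$$m\ge800\Lambda(J'+1)(t_0+1).$$

With probability at least $99/100$, each of the first $J'$ slow steps flips exactly one slow bit and is preceded and followed by at least $t_0$ steps that are not slow. Condition on this event and on the times of the slow steps. The flipped slow bits are then independent and uniform, and all other random choices keep their distribution. At a further cost of $(J'+1)\delta=1/100$, we may assume that the population settles in each of the $J'+1$ gaps.

Consider a slow step in a settled population with family $(p,\tau)$. With probability $2/\Lambda$ the flipped bit belongs to edge $p$ or edge $p-1$, and we call the step an *attempt*. In all other cases the offspring's clock value is not a label, so the offspring is discarded.

In an attempt, both edges are equally likely. The bit $e$ makes the content of a written cell a fair coin. Independently, $(e_0,e_1)$ makes the offspring's relevant guard bit zero with probability $1/2$. The fast bits change the type with probability $(1-\zeta)/2$. Let $\varepsilon=1$ if the chosen edge is even and $\varepsilon=0$ if it is odd. If the new pair is admissible, its family takes over with probability

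$$\frac12\Big(\frac{1+\zeta}2\,\alpha_\varepsilon+\frac{1-\zeta}2\,\alpha_{1-\varepsilon}\Big)\quad\text{for even }p,$$

$$\frac12\Big(\frac{1+\zeta}2\,\beta_\varepsilon+\frac{1-\zeta}2\,\beta_{1-\varepsilon}\Big)\quad\text{for odd }p.$$

In the first case the parent has type 0, and we have distinguished the two types of the offspring. In the second case the offspring must have type 0, and we have distinguished the two types of the parent. Multiplying by the probability $1/2$ of the edge gives exactly (10). Hence every attempt is one step of the walk.

By Markov's inequality, the $J'$ slow steps contain $J$ attempts with probability at least $99/100$. With the same probability, $J'+1$ slow steps occur within $100(J'+1)m$ steps. By Lemma 6, a fitter genotype is created in this time with probability at least $1/5-4/100>1/8$. ∎

*Proof of Theorem 5:* Suppose first that the whole population is on the layer. We use the mixing argument from the proof of Theorem 10 in [3]. Until the layer is left, the run coincides with one on a constant function. There the genealogy is independent of the bit flips.

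All slots are overwritten within an expected number of at most $\mu^2$ steps, and this increases the least number of ancestors of an individual. After $2\mu^2\lceil m\ln m\rceil$ steps, every individual therefore has at least $m\ln m$ ancestors with probability at least $1/2$. Given such a genealogy, the bits of the individual in the first slot are independent, and each takes either value with probability at least $(1-m^{-2})/2$. So this individual equals any given genotype with probability at least $2^{-m-1}$.

The linear map $z\mapsto(c,b,j_0)$ has at most $16\Lambda^2$ values. One of them is $(c(p),0,0)$ for a position $p$ of an answer cell, and all genotypes with this value have a phenotype. They form a fraction of at least $1/(16\Lambda^2)$ of all genotypes. Hence the layer is left in expected polynomial time.

Now let the best fitness in the population be a non-maximal value $v$ of $f$. A step copies a best individual with probability at least $1/(4\mu)$. So after an expected number of at most $4\mu^2$ steps, either the best fitness has increased or all individuals have fitness $v$. In the second case, repeated use of Lemma 7 gives an increase in expected time $\mathrm{poly}(N,M)$. Fewer than $L$ increases are needed, and $N=\mathrm{poly}(n,T)$.

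Finally, computing $g$ requires one linear map, a search among the $\Lambda$ labels, and one replay of the procedure on the answers stored on the tape. ∎

## VI. NEEDLES AND MATCHINGS

The *black-box complexity* of a class of functions is the infimum, over all randomized algorithms, of the worst-case expected number of evaluations until an optimum is evaluated [4]. An EA with a fixed encoding is such an algorithm, so it cannot use fewer evaluations. If fitness only distinguishes bad, neutral, and optimal points, two individuals achieve this bound up to a polynomial.

**Theorem 8:** Let $\mathcal F$ be a class of functions $\{0,1\}^n\to\{0,1,2\}$ with maximum 2 and black-box complexity $C$. For every $M\ge2$ there is an encoding of length $\mathrm{poly}(n,C,M)$ under which the (μ+1) EA has expected optimization time $\mathrm{poly}(n,C,M)$ for all $f\in\mathcal F$ and all $2\le\mu\le M$.

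*Proof:* By Markov's inequality, some distribution over deterministic algorithms with $\lceil8C\rceil$ queries succeeds on each $f\in\mathcal F$ with probability at least $3/4$. We reduce the number of coins by Newman's argument [11]. Draw $2^{n+4}$ algorithms independently. By Hoeffding's inequality, fewer than half of them succeed on a fixed $f$ with probability at most $\exp(-2^{n+1})<3^{-2^n}$. Since $|\mathcal F|\le3^{2^n}$, there is a list in which at least half succeed on each $f\in\mathcal F$.

The escape procedure picks an algorithm from this list with $n+4$ coins and runs it twice. In the first run it pretends that all values are 0. In the second run it reads "no" as 0 and "yes" as 1. If $f(x)=0$, the first run is faithful until it queries a point of positive value. If $f(x)=1$, the second run is faithful until it queries an optimum. So the procedure works for all $f\in\mathcal F$, and Theorem 5 applies. ∎

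The encoding in Theorem 8 need not be efficiently computable. For $\mathrm{SUBSET}_u$ it is: the values of the $n$ unit vectors reveal $u$, so the list can consist of one efficient algorithm. Together with Corollary 2 this gives the following separation.

**Corollary 9:** There is a polynomial-time computable encoding under which the (μ+1) EA optimizes every $\mathrm{SUBSET}_u$ in expected polynomial time, for all $2\le\mu\le n$. Under every encoding, the randomly initialized (1+λ) EA needs $2^{\Omega(n)}$ offspring to succeed with probability $1/2$ for all $u$.

For at least half of all $u$, the optimal genotypes form a fraction of at most $2^{1-n}$ of the search space. The population finds them although its best fitness increases at most three times.

Our last result concerns a combinatorial problem, as asked for in [3]. With one bit per edge, the (1+1) EA needs exponential expected time to find a maximum matching in certain graphs [8]. An encoding that knows the graph would make the problem trivial, so we hide the graph from it.

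For a graph $G$ on the vertices $1,\dots,d$, a phenotype $x$ is a set of vertex pairs, so $n=\binom d2$. Let $\mathrm{MATCH}_G(x)=|x|$ if $x$ is a matching of $G$, and $\mathrm{MATCH}_G(x)=-1$ otherwise.

**Theorem 10:** There is a polynomial-time computable encoding, depending only on $d$, under which the (μ+1) EA optimizes $\mathrm{MATCH}_G$ in expected time $\mathrm{poly}(d)$, for every graph $G$ on $d$ vertices and all $2\le\mu\le d$.

*Proof:* The escape procedure first queries the empty set. This is an improvement if $x$ is not a matching of $G$. It then sets $H:=x$ and makes $d$ passes over all vertex pairs $e$. For each $e$, it computes a maximum matching among the pairs in $H$ that are disjoint from $e$, which takes polynomial time [6]. It queries this matching together with $e$, and adds $e$ to $H$ if the answer is "yes".

Let $x$ be a matching of $G$ that is not maximum. Then $H$ contains only edges of $G$. Take an augmenting path, and let $e_1,\dots,e_j$ be its edges outside $x$, in order. Suppose that $e_1,\dots,e_{i-1}\in H$.

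If $i<j$, switching the first $2i$ edges of the path gives a matching of size $|x|$ in $H\cup\{e_i\}$ that contains $e_i$. So $e_i$ belongs to $H$ after the next pass. If $i=j$, switching the whole path shows that the next query for $e_j$ is a matching of $G$ larger than $x$.

Since $j\le d$, the procedure works with $T=dn+1$. Theorem 5 applies with $L\le d+2$. ∎

## VII. CONCLUSIONS

With one randomly initialized parent and a constant number of fitness values, neutrality cannot beat blind sampling by more than a polynomial. With two individuals and a suitable encoding, the removal of lethal offspring is enough to drive any escape procedure. On the three-valued classes of Theorem 8, this reaches the black-box complexity up to a polynomial. Treating a population on a neutral network as a single random walker can thus misjudge the runtime by an exponential factor.

For many fitness values, Theorem 5 needs an escape procedure. It does not claim to match all black-box algorithms, and elitist selection is known to be a real restriction in related models [5].

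Our encodings show what is possible and are not meant for practical use. They contain the search procedure, and their length is a polynomial of very large degree. It remains open how small the overhead can be made, and whether ratchets of noticeable strength occur in encodings that were not designed for them, such as those of Cartesian genetic programming or RNA folding.
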